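\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\ALG}{ALG}
\DeclareMathOperator{\sol}{sol}
\DeclareMathOperator{\sav}{sav}
\newcommand{\Tpred}{\widehat{T}}
\newcommand{\up}{^{\uparrow}}

\title{On the Number of Options in Randomized and\\ Learning-Augmented Multi-Option Ski Rental}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{multi-option ski rental problem}, an unknown number of days must be covered by rentals chosen from $n$ options, each with its own cost and duration. The optimal randomized competitive ratio is $e$. When the number of days is predicted, the optimal consistency-robustness trade-off follows from recent work on online bidding. Both answers are worst cases over all $n$, and they leave open how much better an algorithm can do with $n$ options.

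This paper determines the leading term of the improvement, including its constant. As $n\to\infty$, the optimal randomized competitive ratio for $n$ options is $e-(\frac e2+o(1))(2\pi/n)^{2/3}$. For every fixed robustness $\rho\ge 2/\ln 2\approx 2.885$, the optimal consistency is $\chi_\infty(\rho)-(K(\rho)+o(1))/n$, where $\chi_\infty$ is the known trade-off and $K(\rho)>0$ is given by an explicit integral. In both settings we give an algorithm for arbitrary costs and durations, together with a matching lower bound.
\end{abstract}

\section{Introduction}
The \emph{multi-option ski rental problem} asks us to keep a pair of skis available throughout a season of unknown length. There are $n$ rental options, and whenever our rental expires we must pay for another. In the learning-augmented version we also receive a prediction of the length of the season. An algorithm is $\chi$-consistent if its expected cost is within a factor $\chi$ of the optimum when the prediction is correct. It is $\rho$-robust if its expected cost is always within a factor $\rho$.

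The two extremes in $n$ are understood. For the classical choice between renting for a day and buying, the optimal randomized ratio is $e/(e-1)$~\cite{KMMO}, and the optimal trade-off is known~\cite{PSK,WZ}. For unbounded $n$, the optimal ratio is $4$ for deterministic algorithms~\cite{ZPX,AGKP} and $e$ for randomized ones~\cite{SLLA}. Shin, Lee, and An~\cite{SLA} gave an algorithm with the optimal deterministic trade-off, along with upper and lower bounds on the randomized one.

The gap they left has since been closed through online bidding, which has the same trade-off when $n$ is unbounded. Lee, Lee, Lee, Shin, and Yun~\cite{LLLSY} determined the whole trade-off. Degryse, Zaakour, D\"urr, and Angelopoulos~\cite{DZDA} independently determined it for $\rho\ge2/\ln2$, where the optimal consistency is
\begin{equation}\label{eq:chi}
\chi_\infty(\rho)=\frac{e^\alpha-1}{\alpha},\qquad\text{with $\alpha\in(0,\ln 2]$ defined by }\ \frac{e^\alpha}{\alpha}=\rho .
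\end{equation}

The lower bounds behind these results let $n$ tend to infinity. We ask how far the guarantees can be improved for a given $n$. Let $\rho_n$ be the optimal randomized competitive ratio over instances with at most $n$ options. Let $\chi_n(\rho)$ be the optimal consistency of $\rho$-robust randomized algorithms over the same instances. Our results, for $n\to\infty$, are as follows.
\begin{itemize}
\item Without a prediction (Theorems~\ref{thm:ub1} and~\ref{thm:lb1}),
\[
\rho_n=e-\Big(\frac e2+o(1)\Big)\Big(\frac{2\pi}{n}\Big)^{2/3}.
\]
Thus, as $\varepsilon\to0$, forcing a ratio of $e-\varepsilon$ takes $(2\pi+o(1))\big(e/(2\varepsilon)\big)^{3/2}$ options.
\item With a prediction, for every fixed $\rho\ge2/\ln2$ (Theorems~\ref{thm:ub2} and~\ref{thm:lb2}),
\[
\chi_n(\rho)=\chi_\infty(\rho)-\frac{K(\rho)+o(1)}{n},
\]
where $K(\rho)>0$ is defined in~\eqref{eq:K}. We do not treat the trade-off for $\rho<2/\ln2$.
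\end{itemize}

Here is an informal explanation of the exponent $2/3$. Suppose that the logarithms of the costs are spread evenly over an interval of length $L$. An algorithm gains order $L/n$ by rounding its budgets down to actual costs, and order $1/L^2$ because the interval is bounded. The sum is smallest when $L$ has order $n^{1/3}$. Even spacing does not give the right constant, however. In our hard instance, the logarithms of the costs follow a raised cosine density.

The algorithms face a further difficulty. Options can be combined, so the optimal cost can take far more than $n$ values, and an instance is not simply a bidding problem with $n$ thresholds. We show that combinations do not help the adversary to leading order. If one option dominates the cost of a solution, the days already paid for can replace the rest of it. Otherwise the solution can be bought in two installments, and the second is often not needed.

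Section~\ref{sec:alg} gives the algorithms and Section~\ref{sec:lb} the lower bounds.

\paragraph*{Related Work}
The ratio $e$ is optimal for online bidding~\cite{CKNY}, and it is attainable for non-additive multislope ski rental~\cite{LPR}. Angelopoulos and Simon~\cite{AS} also bounded the randomized trade-off for bidding. The closest question to ours is studied in~\cite{MS}, which asks how fast the \emph{deterministic} ratio of multislope ski rental tends to $4$ with the number of options. We know of no earlier tight rate for $\rho_n$ or $\chi_n(\rho)$.

We build on several existing ideas. Buying the longest solution within a budget is the basic step of~\cite{SLLA,SLA}, and our lower bounds follow the button problem and the duality argument of those papers. Describing an algorithm by a randomly shifted profile is due to~\cite{DZDA,LLLSY}, as is the optimal profile recalled in Section~\ref{sec:prelim}. The raised cosine is the extremal function of the one-dimensional Nash inequality~\cite{CL}, which suggested our instance, although the proofs do not use that inequality. The $1/L^2$ term resembles the effect of a cutoff on a travelling front~\cite{BD}. Our placement of the costs follows the usual point-density rule of quantization theory~\cite{GN}.

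\section{Preliminaries}\label{sec:prelim}
Option $i$ has cost $c_i>0$ and duration $d_i\in\mathbb Z_{>0}\cup\{\infty\}$, and it may be bought repeatedly. We allow real costs; approximating them by rationals changes all ratios by arbitrarily small amounts. The number of days $T$ is fixed by an oblivious adversary, and $\opt(T)$ is the least cost of a multiset of options with total duration at least $T$.

We write $\ALG(T)$ for the expected cost of an algorithm. The algorithm is $\rho$-competitive, or $\rho$-robust, if $\ALG(T)\le\rho\opt(T)$ for all $T$. Given a prediction $\Tpred$, it is $\chi$-consistent if $\ALG(\Tpred)\le\chi\opt(\Tpred)$. Running time is unrestricted. Our algorithms \emph{append} options to a list. They pay for an option only if the season is still open when all earlier options have expired.

For a budget $v>0$, let $\sol(v)$ be a multiset of cost at most $v$ with maximum total duration, with ties broken by a fixed order. Let $D(v)$ be that duration. Then $D$ is nondecreasing, $D(v)\ge2D(v/2)$, and $D(v)\ge T$ whenever $v\ge\opt(T)$. Let $c(v)$ be the largest option cost that is at most $v$, or $0$ if there is none. We write $(x)_+=\max(x,0)$.

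A \emph{profile} is a nondecreasing function $X:\mathbb R\to(0,\infty)$ that is integrable at $-\infty$ and tends to $\infty$ at $+\infty$. For $\rho\ge2/\ln2$ and $\alpha$ as in~\eqref{eq:chi}, we use the following profile $B$ from~\cite{DZDA,LLLSY}. Set $B(t)=1$ on $[0,1]$ and $B(t)=e^{\alpha(t-1)}$ for $t\ge1$. On $(-\infty,0)$, let $B$ be the least nonnegative solution of
\begin{equation}\label{eq:B}
\rho B(t)=\int_{-\infty}^{t+1}B(s)\,ds\qquad(t<0).
\end{equation}
For completeness we prove the properties that we need.

\begin{lemma}\label{lem:B}
The function $B$ is a well-defined profile with the following properties.
\begin{enumerate}
\item[(a)] $B(t)\le e^{t+1}/\rho$ for $t<0$, and $B(t+1)\le4\rho^2B(t)$ for all $t$.
\item[(b)] $B(t)=\alpha\int_0^1e^{-\alpha s}B(t+s)\,ds$ for $t<0$. Consequently $\rho B(0^-)=\chi_\infty(\rho)$, and $B(r)>2B(r-1)$ for $r<0$.
\item[(c)] $\int_{-\infty}^{t+1}B\le\rho B(t)$ for $t\ge1$.
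\end{enumerate}
\end{lemma}
\begin{proof}
Iterate~\eqref{eq:B}, starting from zero on $(-\infty,0)$. The iterates increase, and they stay below $e^t$ because $\rho>e$. Their limit is the least solution. It is at most $e^{t+1}/\rho<1$ for $t<0$, and so $B$ is nondecreasing. For every $t$ we have $B(t+\frac12)\le2\rho B(t)$; for $t<0$ this follows by integrating only over $[t+\frac12,t+1]$ in~\eqref{eq:B}. This gives positivity and~(a).

On $(-\infty,0)$ the function $B$ is Lipschitz and strictly increasing, with $\rho B'(t)=B(t+1)$ for $t\ne-1$. Hence $e^{-\alpha t}B(t)-\alpha\int_t^{t+1}e^{-\alpha s}B(s)\,ds$ is constant there. It tends to $0$ at $-\infty$ by~(a), which proves the identity in~(b). Both consequences follow from $\alpha\int_0^1e^{-\alpha s}ds=1-e^{-\alpha}\le\frac12$.

For $t\ge1$, we have $\int_{-\infty}^{t+1}B=\rho(1-e^{-\alpha})+\rho(B(t)-e^{-\alpha})\le\rho B(t)$.
\end{proof}

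For $t<0$, define
\begin{equation}\label{eq:K}
w(t):=\sqrt{\alpha e^{-\alpha t}B(t+1)},\qquad W:=\int_{-\infty}^0w(t)\,dt,\qquad K(\rho):=\frac{W^2}{2}.
\end{equation}
Note that $w(t)^2=e^{\alpha(1-t)}B'(t)$ for $t\neq-1$. By Lemma~\ref{lem:B}(a), $W$ is finite and $W=\sqrt\alpha\,(1+O(\rho^{-1/2}))$. In particular, $K(\rho)\sim1/(2\rho)$ as $\rho\to\infty$.

\section{Improved Randomized Algorithms}\label{sec:alg}
This section proves the following two theorems. In both, the $o(1)$ term tends to zero as $n\to\infty$, uniformly over instances.

\begin{theorem}\label{thm:ub1}
Every instance with at most $n$ options admits a randomized algorithm with competitive ratio at most $e-(\frac e2-o(1))(2\pi/n)^{2/3}$.
\end{theorem}

\begin{theorem}\label{thm:ub2}
Fix $\rho\ge2/\ln2$. Every instance with at most $n$ options and a prediction admits a randomized $\rho$-robust algorithm with consistency at most $\chi_\infty(\rho)-(K(\rho)-o(1))/n$.
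\end{theorem}

\subsection{Our algorithm}
The algorithm takes a profile $X$ and a number $\sigma\in(0,\frac13]$ such that $X(t-1)\ge\sigma X(t)$ for all $t$. Call a budget $v$ \emph{simple} if $\sol(v)$ is empty or contains an option of cost greater than $(1-\sigma)v$. Otherwise call it \emph{composite}.

If $v$ is composite, then $\sol(v)$ splits into two parts, each of cost at most $(1-\sigma)v$. To see this, move options to the first part in decreasing order of cost, until its cost reaches $\sigma v$ or no option is left. The first part is then a single option or costs less than $2\sigma v\le(1-\sigma)v$. The second part is empty or costs at most $v-\sigma v$.

The algorithm samples $\xi\in[0,1)$ uniformly. For each integer $i$ in increasing order, it runs an iteration with budget $v=X(i+\xi)$:
\begin{itemize}
\item If $v$ is simple, append only the most expensive option of $\sol(v)$, if there is one.
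\item If $v$ is composite, append both parts of $\sol(v)$, starting with the part of longer duration.
\end{itemize}
Iterations whose budget is below the cheapest cost do nothing, so the list has a first element.

Define the \emph{saving} of a budget $v$ against a value $u$ by
\[
\sav(v,u):=\begin{cases}v-c(v),&\text{if $v$ is simple},\\ \sigma v,&\text{if $v$ is composite and $v\ge2u$},\\0,&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{lem:cost}
If $\opt(T)\le X(t)$, then $\displaystyle\ALG(T)\le\int_{-\infty}^{t+1}\big(X(s)-\sav(X(s),X(t))\big)\,ds$.
\end{lemma}
\begin{proof}
We claim that the list covers at least $D(v)$ days after the iteration with budget $v$. This is clear if all of $\sol(v)$ is appended. Otherwise, the omitted options cost less than $\sigma v$, and hence less than the previous budget $v'$. Their total duration is therefore at most $D(v')$. By induction, the earlier iterations supply at least that many days, and the claim follows.

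It follows that nothing is paid in an iteration with $i+\xi\ge t+1$. An iteration with a simple budget $v$ pays at most $c(v)$. If $v$ is composite and $v\ge2X(t)$, the part bought first lasts at least $D(v)/2\ge D(v/2)\ge T$ days, so the other part is never bought. Thus every iteration pays at most $v-\sav(v,X(t))$. Averaging over $\xi$ completes the proof.
\end{proof}

\subsection{Analysis without a prediction}
We now prove Theorem~\ref{thm:ub1}. By duplicating options, we may assume that there are exactly $n$. Fix $\varepsilon\in(0,1)$ and let
\[
k:=(2\pi/n)^{1/3},\qquad\kappa:=(1-\varepsilon)k,\qquad\Theta(p):=\tfrac12(\kappa^2+p^2),\qquad\sigma:=\tfrac13 .
\]
In this subsection $n$ is large, and implied constants depend only on $\varepsilon$.

We will place the logarithms of the budgets with a density $1-p$, where $p=O(k)$. The analysis will show that this requires a relative saving of $\Theta(p)$ from each budget. Budgets just above an option cost save less, and we make up the shortfall by letting $p$ decrease there. The main point is that $n$ options cannot push $p$ out of the range $O(k)$.

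\paragraph*{Choice of the profile}
We have $\int_{\mathbb R}\Theta(p)^{-2}dp=2\pi/\kappa^3=n/(1-\varepsilon)^3$. Substituting $p=kz$ shows that there is a constant $M=M(\varepsilon)$ with
\begin{equation}\label{eq:M}
\int_{-Mk}^{Mk}\frac{dp}{\Theta(p)^2}\ge(1+\varepsilon)n .
\end{equation}
Let $a_1\le\dots\le a_n$ be the logarithms of the costs, and put $a_0=-\infty$ and $a_{n+1}=\infty$. Set $p_n:=-Mk$. For $i=n,\dots,1$, define
\[
\theta(y):=\Theta(p_i),\quad\ell(y):=\big(\theta(y)-(y-a_i)\big)_+\quad\text{on }[a_i,a_{i+1}),\qquad p_{i-1}:=p_i+2\int_{a_i}^{a_{i+1}}\ell .
\]
On $(-\infty,a_1)$, set $\theta:=\Theta(p_0)$ and $\ell:=0$. Here $\theta$ is the required saving and $\ell$ is the shortfall.

\begin{lemma}\label{lem:p}
For every $i$, we have $|p_i|\le Mk$.
\end{lemma}
\begin{proof}
We have $0\le p_{i-1}-p_i\le\Theta(p_i)^2$. If $|p_i|\le Mk$, this difference is $O(k^4)$, so $\Theta$ varies by a factor $1+O(k^3)$ on $[p_i,p_{i-1}]$. Hence $\int_{p_i}^{p_{i-1}}\Theta^{-2}\le1+O(k^3)$. By~\eqref{eq:M}, $n$ such steps cannot cross $[-Mk,Mk]$.
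\end{proof}

The next lemma lets us correct the density on short scales. Write $\bar p(z):=\int_0^1p(z+y)\,dy$, and let $\|\cdot\|$ be the supremum norm.

\begin{lemma}\label{lem:corr}
Let $m$ be bounded and measurable, and let $S$ be Lipschitz with $S'=-2m$ almost everywhere. Then there is a measurable $p$ with $p-\bar p=m$ and $\|p-S\|\le3\|m\|$.
\end{lemma}
\begin{proof}
Put $m_0=m$ and $S_0=S$, and define
\[
m_{j+1}(z):=\int_0^1(2y-1)\,m_j(z+y)\,dy,\qquad S_{j+1}(z):=2\int_0^1(y^2-y)\,m_j(z+y)\,dy .
\]
Then $S_{j+1}'=-2m_{j+1}$, $\|m_{j+1}\|\le\|m_j\|/2$, and $\|S_{j+1}\|\le\|m_j\|/3$. Since $S_j(z)-\bar S_j(z)=2\int_0^1(1-y)m_j(z+y)\,dy$, the function $q_j:=S_j+m_j$ satisfies $q_j-\bar q_j=m_j-m_{j+1}$. Take $p:=\sum_{j\ge0}q_j$.
\end{proof}

Let $h(y):=\theta(y)$ if $e^y$ is composite, and $h(y):=0$ otherwise. Define
\begin{align*}
\Lambda(z)&:=5\int_{z+0.7}^{z+0.9}h(y)\,dy,\\
m(z)&:=\ell(z+1)+h(z+1)-\Lambda(z)-\Lambda'(z),\\
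S(z)&:=-Mk+2\int_{z+1}^\infty\ell(y)\,dy+2\Lambda(z)-10\int_{0.7}^{0.9}\!\int_{z+b}^{z+1}h(y)\,dy\,db,
\end{align*}
where $\Lambda'(z)$ means $5(h(z+0.9)-h(z+0.7))$. Then $S'=-2m$ almost everywhere. By Lemma~\ref{lem:p}, the functions $\theta,\ell,h,\Lambda,m$ are all $O(k^2)$.

Let $p$ be given by Lemma~\ref{lem:corr}. If $z+1\in[a_i,a_{i+1})$, then both $S(z)$ and $p(z)$ equal $p_i+O(k^2)$. Moreover, $S$ is $O(k^2)$-Lipschitz. Therefore
\begin{equation}\label{eq:pfacts}
p(z)=O(k),\qquad p(y)=p(z)+O(k^2)\ \text{ if }|y-z|\le2,\qquad\theta(z+1)=\frac{\kappa^2+p(z)^2}{2}+O(k^3).
\end{equation}
Set $f:=1-p$ and $F(y):=\int_0^yf$. Our profile is $X(t):=\exp(F^{-1}(t))$. The budget that follows $e^z$ is $e^{z^*}$, where $F(z^*)=F(z)+1$. As $z^*=z+1+O(k)$, the requirement $X(t-1)\ge X(t)/3$ holds.

\paragraph*{Competitiveness}
Let $\opt(T)=e^x$. Lemma~\ref{lem:cost} with $t=F(x)$ gives
\begin{equation}\label{eq:two}
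\ALG(T)\le\int_{-\infty}^{x^*}e^yf(y)\,dy-\int_{-\infty}^{x^*}\sav(e^y,e^x)f(y)\,dy .
\end{equation}

In the first integral, substitute $y=z^*$, so that $f(y)\,dy=f(z)\,dz$. By~\eqref{eq:pfacts},
\[
z^*-z-1=\int_z^{z^*}p=\bar p(z)+p(z)^2+O(k^3),\qquad\ln f(z)=-p(z)-\tfrac12p(z)^2+O(k^3).
\]
Adding these and using $p-\bar p=m$, we get $f(z)e^{z^*-z-1}=1-m(z)+\frac12p(z)^2+O(k^3)$. The first integral therefore equals
\begin{equation}\label{eq:first}
\int_{-\infty}^xe^{z+1}\Big(1-m(z)+\tfrac12p(z)^2+O(k^3)\Big)dz .
\end{equation}

For the second integral, let $g:=\theta-\ell-h$. We claim that, for all $y$,
\begin{equation}\label{eq:sav}
e^{-y}\sav(e^y,e^x)\ge g(y)-O(k^4)+\tfrac13\cdot\mathbf 1[\,e^y\text{ is composite and }y\ge x+0.7\,].
\end{equation}
If $e^y$ is composite, this holds because $g(y)\le0$ and $0.7>\ln2$. If $y<a_1$, the left-hand side is $1$. In the remaining case, $e^y$ is simple and $y\in[a_i,a_{i+1})$ for some $i\ge1$. Then $g(y)=\min(\theta(y),y-a_i)$, and the left-hand side is $1-e^{a_i-y}\ge g(y)-g(y)^2/2$.

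Multiply~\eqref{eq:sav} by $e^yf(y)$ and integrate up to $x^*$. The last term contributes at least $e^{x+1}\Lambda(x)$, because $x^*>x+0.9$ and because $h$ is $O(k^2)$ and vanishes on simple budgets. In the term involving $g$, replacing $f$ by $1$ and $x^*$ by $x+1$ causes an error of $O(k^3e^x)$. Also, $e^{x+1}\Lambda(x)=\int_{-\infty}^xe^{z+1}(\Lambda+\Lambda')(z)\,dz$. So the second integral in~\eqref{eq:two} is at least
\[
\int_{-\infty}^xe^{z+1}\big(g(z+1)+\Lambda(z)+\Lambda'(z)-O(k^3)\big)dz
=\int_{-\infty}^xe^{z+1}\big(\theta(z+1)-m(z)-O(k^3)\big)dz .
\]
Subtracting this from~\eqref{eq:first} cancels $m$. By~\eqref{eq:pfacts},
\[
\ALG(T)\le e\Big(1-\tfrac12(1-\varepsilon)^2k^2+O(k^3)\Big)\opt(T).
\]
Since $\varepsilon$ was arbitrary, Theorem~\ref{thm:ub1} follows.\qed

\subsection{Analysis with a prediction}
We now prove Theorem~\ref{thm:ub2}. Scale the costs so that $\opt(\Tpred)=1$, and let $\sigma:=1/(8\rho^2)$. We will estimate the savings along the profile $B$ and use them to lower the budgets below the prediction.

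Fix $\varepsilon\in(0,\frac12)$. Choose $R$ and a finite union of closed intervals $J\subset[-R,0)\setminus\{-1\}$ with $\int_Jw\ge(1-\varepsilon)W$. Near $J$, the functions $B'$ and $w$ are positive and Lipschitz. By Lemma~\ref{lem:B}(b) and compactness, there is $\eta\in(0,\frac14)$ such that
\begin{equation}\label{eq:eta}
B(r)\ge2B(t)\qquad\text{whenever $r\in J$ and $r\ge t+1-2\eta$.}
\end{equation}
In this subsection $n$ is large, and implied constants depend only on $\rho$ and $\varepsilon$.

\paragraph*{Choice of the profile}
Let $C:=\{r\in J:B(r)\text{ is composite}\}$. For $r\in J$, define
\[
\tau(r):=\frac{W\,B'(r)}{n\,w(r)},\qquad G(r):=\min\big(\tau(r),\,B(r)-c(B(r))\big).
\]
Put $A:=W\max_Jw/(\alpha\eta)$, and let $|\cdot|$ denote the measure of a set. For $t\le0$, define
\[
\Gamma_0(t):=\int_{r\in J\setminus C,\ r\le t+1}G(r)\,dr+\frac An\,\big|C\cap[t+1-2\eta,\ t+1-\eta]\big|,\qquad\Gamma:=(\Gamma_0-n^{-3/2})_+ .
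\]
Both functions are $O(1/n)$, are $O(1/n)$-Lipschitz, and vanish for $t\le-R-1$.

Let $Q=0$ on $[0,\infty)$. On $(-\infty,0)$, let $Q$ be the least nonnegative solution of
\begin{equation}\label{eq:Q}
\rho Q(t)=\Gamma(t)+\int_{-\infty}^{t+1}Q(s)\,ds\qquad(t<0).
\end{equation}
To see that it exists, choose $A_2$ with $e^t\le A_2B(t)$ on $[-R-1,0)$. Let $\widetilde Q(t):=\frac{A_1}n\min(e^t,A_2B(t))$ for $t<0$, and $\widetilde Q(t):=0$ for $t\ge0$. For $t<0$,
\[
\frac1\rho\int_{-\infty}^{t+1}\widetilde Q\le\frac{A_1}n\min\Big(\frac e\rho\,e^t,\ A_2B(t)\Big).
\]
Since $e/\rho<1$, a large enough constant $A_1$ gives $\rho\widetilde Q(t)\ge\Gamma(t)+\int_{-\infty}^{t+1}\widetilde Q$ for all $t<0$. Iterating~\eqref{eq:Q} from zero therefore converges to a solution $Q\le\widetilde Q=O(B/n)$. Differentiating~\eqref{eq:Q} gives $|Q'(t)|=O(B(t+1)/n)=O(B'(t)/n)$ for almost every $t<0$.

Our profile is $X:=B-Q$. On $(-\infty,0)$ we have $X=(1-O(1/n))B$ and, almost everywhere, $X'=(1+O(1/n))B'$. So $X$ is indeed a profile, and $X(t-1)\ge\sigma X(t)$ by Lemma~\ref{lem:B}(a).

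\begin{lemma}\label{lem:credit}
For every $t\le0$, we have $\int_{-\infty}^{t+1}\sav(X(s),X(t))\,ds\ge\Gamma(t)$.
\end{lemma}
\begin{proof}
For $r\in J$, define $\phi(r)<0$ by $X(\phi(r))=B(r)$. The estimates on $X$ and $X'$ show that $\phi$ is well defined, with $\phi(r)=r+O(1/n)$ and $\phi'(r)=1+O(1/n)$ almost everywhere. Keep only $s\in\phi(J)$ in the integral and substitute $s=\phi(r)$.

For $r\in J\setminus C$, the saving is at least $G(r)$. Since $G=O(1/n)$, replacing $\phi'$ by $1$ and the condition $\phi(r)\le t+1$ by $r\le t+1$ changes the integral of $G$ by $O(n^{-2})$.

For $r\in C\cap[t+1-2\eta,t+1-\eta]$, we have $\phi(r)<t+1$, and $B(r)\ge2B(t)\ge2X(t)$ by~\eqref{eq:eta}. The saving is then $\sigma B(r)\ge\sigma B(-R)\ge2A/n$.

So the integral is at least $\Gamma_0(t)-O(n^{-2})$. It is also nonnegative, and hence at least $\Gamma(t)$.
\end{proof}

\paragraph*{Robustness}
By~\eqref{eq:B} and~\eqref{eq:Q}, the quantity $\int_{-\infty}^{t+1}X-\Gamma(t)$ equals $\rho X(t)$ for $t<0$. By continuity, it equals $\rho X(0^-)$ at $t=0$. Let $u:=\opt(T)$.

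\emph{Case 1: $u<X(0^-)$.} Then $u=X(t)$ for some $t<0$, and Lemmas~\ref{lem:cost} and~\ref{lem:credit} give $\ALG(T)\le\rho u$.

\emph{Case 2: $X(0^-)\le u\le1$.} The same lemmas with $t=0$ give $\ALG(T)\le\rho X(0^-)\le\rho u$.

\emph{Case 3: $u>1$.} Then $u=X(t)=B(t)$ for some $t>1$. Since $X\le B$, Lemmas~\ref{lem:cost} and~\ref{lem:B}(c) give $\ALG(T)\le\rho u$.

\paragraph*{Consistency}
By Case 2, $\ALG(\Tpred)\le\chi_\infty(\rho)-\rho Q(0^-)$. Multiply~\eqref{eq:Q} by $\alpha e^{-\alpha t}$ and integrate over $t<0$. Since $\rho\alpha=e^\alpha$, this gives
\[
\int_{-\infty}^0e^{\alpha(1-t)}Q(t)\,dt=\int_{-\infty}^0\alpha e^{-\alpha t}\Gamma(t)\,dt+\int_{-\infty}^0\big(e^{\alpha(1-s)}-1\big)Q(s)\,ds .
\]
All three integrals are finite because $Q(t)=O(e^t)$. Hence $\int Q=\int\alpha e^{-\alpha t}\Gamma$, and
\[
\rho Q(0^-)=\Gamma(0)+\int_{-\infty}^0Q=\Gamma_0(0)+\int_{-\infty}^0\alpha e^{-\alpha t}\Gamma_0(t)\,dt-O(n^{-3/2}).
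\]
Insert the definition of $\Gamma_0$ and exchange the order of integration. A point $r\in J\setminus C$ contributes $G(r)e^{\alpha(1-r)}$. A point $r\in C$ contributes at least $A\alpha\eta/n\ge Ww(r)/n=\tau(r)e^{\alpha(1-r)}$. Therefore
\begin{equation}\label{eq:gain}
\rho Q(0^-)\ge\frac Wn\int_Jw-\int_J\big(\tau(r)-G(r)\big)e^{\alpha(1-r)}dr-O(n^{-3/2}).
\end{equation}

Since $B>\tau$ on $J$, we have
\[
\tau(r)-G(r)\le\sum_i\big(\tau(r)-(B(r)-c_i)\big)_+\,\mathbf 1[B(r)\ge c_i].
\]
The $i$-th term is supported on a set of diameter $O(1/n)$. On that set, $\tau$, $B'$ and $e^{\alpha(1-r)}$ are constant up to a factor $1+O(1/n)$. Substituting $v=B(r)$, we see that this term contributes at most
\[
(1+O(1/n))\,\frac{\tau(r)^2e^{\alpha(1-r)}}{2B'(r)}=(1+O(1/n))\,\frac{W^2}{2n^2}
\]
to the last integral in~\eqref{eq:gain}. There are at most $n$ terms, so
\[
\rho Q(0^-)\ge\frac{(1-\varepsilon)W^2}n-\frac{W^2}{2n}-O(n^{-3/2})=\frac{(1-2\varepsilon)K(\rho)}n-O(n^{-3/2}).
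\]
Since $\varepsilon$ was arbitrary, Theorem~\ref{thm:ub2} follows.\qed

\section{Lower Bounds for Randomized Algorithms}\label{sec:lb}
This section shows that neither constant can be improved.

\begin{theorem}\label{thm:lb1}
There are instances with $n$ options on which every randomized algorithm has competitive ratio at least $e-(\frac e2+o(1))(2\pi/n)^{2/3}$.
\end{theorem}

\begin{theorem}\label{thm:lb2}
Fix $\rho\ge2/\ln2$. There are instances with $n$ options and a prediction on which every $\rho$-robust randomized algorithm has consistency at least $\chi_\infty(\rho)-(K(\rho)+o(1))/n$.
\end{theorem}

Both proofs use the following form of the button reduction and the duality argument of~\cite{SLLA,SLA}. We include its proof because we need to count the options.

\begin{lemma}\label{lem:dual}
Let $t_0<\dots<t_n$. On $[t_0,t_n]$, let $b$ be positive and nondecreasing, let $V$ be positive and nonincreasing, and let $U$ satisfy
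\begin{equation}\label{eq:dual}
b(s)V(t)\ge U(s)-U(t)\qquad\text{for all }t<s .
\end{equation}
Put $v_j:=V(t_{j-1})-V(t_j)$ for $1\le j<n$, and $v_n:=V(t_{n-1})$. Then there are an instance with $n$ options and season lengths $T_1<\dots<T_n$ with $\opt(T_j)\le b(t_j)$, such that every algorithm, given any fixed prediction, satisfies
\[
\sum_{j=1}^nv_j\ALG(T_j)\ge U(t_n)-U(t_0).
\]
\end{lemma}
\begin{proof}
Let $c_j:=b(t_j)$ and $d_j:=T_j:=Z^j$, where $Z\ge2$ is an integer with $Zc_1\ge\sum_jc_j$. By linearity, it suffices to consider a deterministic algorithm. Run it for $T_n$ days, and record each purchased index that exceeds all earlier ones. Append $n$ if it is missing. This gives indices $0=j_0<j_1<\dots<j_l=n$.

We claim that $\ALG(T_j)\ge\sum_{i:\,j_{i-1}<j}c_{j_i}$. If the algorithm buys an option of index at least $j$ within $T_j$ days, then it has paid every term of this sum. Otherwise it has made at least $Z$ purchases, and so it has paid at least $c_1+\dots+c_n$. By the claim and~\eqref{eq:dual},
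\[
\sum_jv_j\ALG(T_j)\ge\sum_{i=1}^lb(t_{j_i})V(t_{j_{i-1}})\ge U(t_n)-U(t_0).\qedhere
\]
\end{proof}

We call the intervals $(t_{j-1},t_j]$ \emph{cells}, and we write $t\up$ for the right endpoint of the cell containing $t$.

\subsection{Lower bound without a prediction}
Let $k:=(2\pi/n)^{1/3}$ and $L:=\pi/k$, where $n$ is large. On $[-L,L]$, define
\[
\psi(t):=1+k+\cos(kt),\qquad b(t):=e^t\psi(t),\qquad V(t):=e^{-t}\psi(t),\qquad H:=\tfrac16\psi\psi''-\tfrac13(\psi')^2 .
\]
From $\psi\ge k$, $(\psi')^2\le2k^2\psi$ and $|\psi''|\le k^2$, we obtain
\begin{equation}\label{eq:psi}
|\psi'/\psi|\le\sqrt{2k},\qquad|H|\le k^2\psi\le k\psi^2 .
\end{equation}
In particular, $b$ is increasing and $V$ is decreasing.

\begin{lemma}\label{lem:step}
There is an absolute constant $A_3$ such that, for large $n$, inequality~\eqref{eq:dual} holds with $U(t):=e\int_{-L}^t(\psi^2+H-A_3k^{11/5})$.
\end{lemma}
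\begin{proof}
Let $\Delta:=s-t$, so that $b(s)V(t)=e^\Delta\psi(s)\psi(t)$.

\emph{Case 1: $|\Delta-1|\ge k^{1/5}$.} The function $\Delta\mapsto\Delta-1-\ln\Delta-\sqrt{2k}\,\Delta$ is convex. Its minimizer is $1+O(\sqrt k)$, and its values at $1\pm k^{1/5}$ are $(\frac12+o(1))k^{2/5}$. It is therefore at least $k$ in this case. By~\eqref{eq:psi}, every $z\in[t,s]$ satisfies
\[
e^\Delta\psi(s)\psi(t)\ge e^{\Delta-\sqrt{2k}\Delta}\psi(z)^2\ge e\Delta(1+k)\psi(z)^2\ge e\Delta\big(\psi(z)^2+H(z)\big).
\]
Averaging over $z$ gives~\eqref{eq:dual}.

\emph{Case 2: $|\Delta-1|<k^{1/5}$.} Taylor expansion at the midpoint of $[t,s]$ gives
\begin{align*}
\psi(s)\psi(t)&=\psi^2+\tfrac{\Delta^2}4\big(\psi\psi''-(\psi')^2\big)+O(k^3),\\
\tfrac1\Delta\textstyle\int_t^s\psi^2&=\psi^2+\tfrac{\Delta^2}{12}\big(\psi\psi''+(\psi')^2\big)+O(k^3),
\end{align*}
where the right-hand sides are evaluated at the midpoint. Their difference is $\Delta^2H+O(k^3)$. Since $H=O(k^2)$ and $H'=O(k^3)$, it follows that
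\[
\psi(s)\psi(t)=\frac1\Delta\int_t^s(\psi^2+H)+O(k^{11/5}).
\]
Now~\eqref{eq:dual} follows from $e^\Delta\ge e\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $I:=\int_{-L}^L\psi^2=(1+O(k))\,3\pi/k$. Integration by parts gives $\int_{-L}^LH=-\frac12\int_{-L}^L(\psi')^2=-\pi k/2$. Hence
\begin{equation}\label{eq:algside}
U(L)-U(-L)=e\big(I-\tfrac12\pi k-O(k^{6/5})\big).
\end{equation}

Choose $-L=t_0<\dots<t_n=L$ so that $\psi$ has the same integral over every cell. This integral is $q:=2L(1+k)/n=(1+k)k^2$. As $\psi\ge k$, every cell has length $O(k)$. We have $\int_{-L}^Lb\,|V'|=\int_{-L}^L(\psi^2-\psi\psi')=I$ and $b(L)V(L)=k^2$. Therefore
\[
\sum_jv_jb(t_j)=\int_{-L}^Lb(t\up)|V'(t)|\,dt+k^2=I+\int_{-L}^L\int_t^{t\up}b'(r)|V'(t)|\,dr\,dt+k^2 .
\]
For $r$ and $t$ in the same cell, \eqref{eq:psi} gives $b'(r)|V'(t)|=(1+O(\sqrt k))\psi(r)\psi(t)$. So each cell contributes $(1+O(\sqrt k))q^2/2$ to the double integral. Since $nk^4/2=\pi k$,
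\begin{equation}\label{eq:optside}
\sum_jv_jb(t_j)=I+\pi k+O(k^{3/2}).
\end{equation}
By Lemmas~\ref{lem:dual} and~\ref{lem:step}, the competitive ratio is at least~\eqref{eq:algside} divided by~\eqref{eq:optside}. This quotient is $e\big(1-\frac12k^2-O(k^{11/5})\big)$.
\end{proof}

\subsection{Lower bound with a prediction}
As in~\cite{SLA}, the prediction will be the longest of the season lengths. Let
\[
b:=B,\qquad V(t):=e^{-\alpha t},\qquad U(s):=\int_{(-\infty,s]}e^{\alpha(1-r)}\,dB(r)\quad(s\le1).
\]
The Stieltjes integral includes the jump of $B$ at $0$. Put $\beta:=1-\alpha>0$. By Lemma~\ref{lem:B}(a), $U(s)=O(e^{\beta s})$.

\begin{lemma}\label{lem:U}
Inequality~\eqref{eq:dual} holds for all $t<s\le0$. Moreover, $U(0)=\chi_\infty(\rho)+\rho\int_{-\infty}^0B\,|V'|$.
\end{lemma}
\begin{proof}
Fix $t<0$. Integration by parts and Lemma~\ref{lem:B}(b) give
\begin{equation}\label{eq:tight}
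U(t+1)-U(t)=e^{-\alpha t}B(t+1)-e^{\alpha(1-t)}B(t)+\alpha\int_t^{t+1}e^{\alpha(1-r)}B(r)\,dr=B(t+1)V(t).
\end{equation}
The function $s\mapsto B(s)V(t)-U(s)$ has differential $(e^{-\alpha t}-e^{\alpha(1-s)})\,dB(s)$. This is nonpositive for $s\le t+1$ and nonnegative for $s\ge t+1$. So the function is minimized at $s=t+1$, where it equals $-U(t)$ by~\eqref{eq:tight}. This proves~\eqref{eq:dual}.

Next, integrate~\eqref{eq:tight} over $t<0$. Since $U$ is constant on $[0,1]$, the left-hand side gives $U(0)$. The right-hand side gives $\rho\int_{-\infty}^0B'V=\rho B(0^-)+\rho\int_{-\infty}^0B\,|V'|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Take $t_0:=-\lceil2\beta^{-1}\ln n\rceil$, $t_{n-1}:=-n^{-2}$ and $t_n:=0$; the other points are chosen below. Then $U(t_0)=O(n^{-2})$, $v_n=1+O(n^{-2})$ and $b(t_n)=1$. Use the instance of Lemma~\ref{lem:dual} with $\Tpred:=T_n$.

Consider a $\rho$-robust algorithm with consistency $\chi$, where we may assume $\chi\le\rho$. Lemma~\ref{lem:dual} gives
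\[
v_n\chi+\rho\int_{t_0}^{t_{n-1}}B(t\up)|V'(t)|\,dt\ge U(0)-U(t_0).
\]
By Lemma~\ref{lem:U} and $\rho B'(r)=B(r+1)$, this implies
\begin{equation}\label{eq:quant}
\chi_\infty(\rho)-\chi\le\int_{t_0}^{t_{n-1}}\!\int_t^{t\up}\alpha e^{-\alpha t}B(r+1)\,dr\,dt+O(n^{-2}).
\end{equation}

It remains to divide $(t_0,t_{n-1}]$ into $n-1$ cells. Fix a large integer $R$. For each integer $j$ with $R\le j<|t_0|$, divide $(-j-1,-j]$ into $\lceil ne^{-\beta j/2}\rceil$ equal cells. The integrand in~\eqref{eq:quant} is $O(e^{-\beta j})$ on these cells. In total we have used $O(ne^{-\beta R/2}+\ln n)$ cells, and they contribute $O(e^{-\beta R/2}/n)$. The constants in these two bounds depend only on $\rho$.

Let $N$ be the number of cells that remain. Divide $(-R,t_{n-1}]$ into $N$ cells over which $w$ has equal integrals, each at most $W/N$. For fixed $R$, these cells have length $O(1/n)$. The at most two cells whose closure contains $-1$ contribute $O(n^{-2})$. On every other cell, the integrand is $(1+o(1))w(r)w(t)$, uniformly over the cells. Each of them therefore contributes at most $(1+o(1))W^2/(2N^2)$.

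Summing over all cells, we obtain
\[
\limsup_{n\to\infty}\ n\big(\chi_\infty(\rho)-\chi_n(\rho)\big)\le\frac{W^2/2}{1-O(e^{-\beta R/2})}+O(e^{-\beta R/2}).
\]
The right-hand side tends to $K(\rho)$ as $R\to\infty$, which completes the proof.
\end{proof}

\end{document}
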